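# LOG-PRECISION SOFTMAX CHAIN OF THOUGHT: TIME–SPACE LAWS FOR FIXED WEIGHTS AND THE ROLE OF ROTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study what a softmax transformer with fixed weights can compute by generating tokens. Its position-wise maps are locally Lipschitz and computable in linear space, and greedy decoding must tolerate inverse-polynomial logit errors. Let $R=\log T$, with $T$ exceeding the input length $n$. When input symbols are supplied on request, transformers with sinusoidal positions and key dimension $d$ decide in $T^{O(1)}$ tokens exactly the languages decidable in simultaneous time $T^{O(1)}$ and space $O(R(R/\log R)^d)$. One attention layer suffices. One-layer rotary transformers with $r$ frequencies obey the same law with exponent $r$. In this input model, polynomial chain of thought therefore gives exactly SC, the class of polynomial time with polylogarithmic space. For an ordinary prompt, the laws persist for symmetric languages, exponential length gives exactly PSPACE, and no fixed model recognizes palindromes in $2^{n^{o(1)}}$ tokens. The space bound was known as the size of an optimal attention cache. We show that a transformer can use that many bits as rewritable memory, by operating one head as a rotating drum.

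## 1 INTRODUCTION

How much of its own attention state can a transformer compute with? Hard attention can address the whole transcript, and polynomial chain of thought then decides exactly P (Merrill and Sabharwal, 2024). A softmax transformer with fixed weights, bounded embeddings, and Lipschitz layers has bounded logits and retains far less. For finely resolved $d$-dimensional keys and inverse-polynomial accuracy, Anonymous (2027) shows that the optimal summary of such a head has $\Theta(R(R/\log R)^d)$ bits after $T=2^R$ tokens.

That lower bound has outside help. An encoder chooses the keys and writes once, and a decoder of unlimited power reads once. A generating model must produce its own addresses, decode its own responses, and overwrite data in a cache that only grows. The established way for it to store data with soft attention is counting (Jiang et al., 2025), which holds $O(R)$ bits. We close the gap between these two quantities.

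**The cache bound is a complexity class.** With sinusoidal positions and input supplied on request, key dimension $d$ and $T^{O(1)}$ tokens are equivalent to time $T^{O(1)}$ and space $O(R(R/\log R)^d)$. The two simulations lose only a constant factor in space. One attention layer with affine maps attains the class, so depth, width, and feed-forward blocks do not enlarge it. At polynomial length the union over $d$ is SC, and the same holds with rotary positions. These models thus match the hard-attention class if and only if $\mathrm{SC}=\mathrm P$.

**A head can be run as a rotating drum.** A key computed from running averages moves by $O(1/t)$ at position $t$, too slowly for repeated addressing. Positional phases move quickly, but the model cannot steer them. It also cannot afford to calculate its current phase, since unary arithmetic on $t$ takes at least $t$ further tokens. Our construction detects an index mark from sign changes, waits a precomputed delay, and then writes or reads. It measures a response by cancelling it, which removes the softmax denominator.

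**Ordinary prompts are expensive to read.** Without requests, palindromes need $2^{n^{\Omega(1)}}$ tokens. Conversely, for every $\beta>0$, a fixed model recovers its whole prompt in $2^{O(n^\beta)}$ tokens. From that length onward we again obtain an exact class.

**Scope.** The weights do not depend on the input length. We exclude length-dependent logit scaling, normalization without a stabilizer, and reliance on a particular rounding rule. The simulations have large polynomial overhead and make no claim about training. Section 5 lists the cases that remain open.

## 2 MODEL AND MAIN RESULTS

Logarithms are binary. A *budget* is an integer function $R(n)\ge\log(n+4)$ that is computable from $n$ in space $O(R(n))$. Put

$$S_d=R\,(R/\log R)^d. \tag{1}$$

Let $\mathrm{TS}_d(R)$ contain the binary languages decided by a deterministic Turing machine in simultaneous time $2^{O(R)}$ and space $O(S_d)$. Implicit constants may depend on the fixed transformer or machine.

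A transformer has a finite vocabulary $\Sigma$ and a fixed number of layers and heads. Its tokens are $x_0=\mathrm{BOS},x_1,\dots$, embedded as one-hot vectors. From the previous layer's vector at position $t$, a head computes $k_t,q_t\in\mathbb R^d$ and $v_t\in\mathbb R$, and returns

$$A_t=\frac{\sum_{s\le t}e^{k_s\cdot q_t}v_s}{\sum_{s\le t}e^{k_s\cdot q_t}}. \tag{2}$$

A vector-valued head counts as several scalar heads. The next vector at position $t$ is a function of the previous vector and the head outputs. The logits $\lambda_t\in\mathbb R^\Sigma$ are a function of the last vector.

All these position-wise functions are *tame*: on each bounded subset of Euclidean space they are Lipschitz and can be evaluated to $m$ bits in space $O(m)$. Examples are rational affine maps, ReLU, GELU, SwiGLU, normalization with a positive rational stabilizer, and their compositions.

Positions enter through real algebraic frequencies $\theta=(\theta_1,\dots,\theta_r)$, in one of two ways.

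- A *sinusoidal* model appends $(\cos t\theta_j,\sin t\theta_j)_{j\le r}$ to the token embedding (cf. Vaswani et al., 2017).
- A *rotary* model has $d\ge2r$ and rotates the $j$th coordinate plane of $k_t$ and $q_t$ by $t\theta_j$ (Su et al., 2024). For $r=0$ we call it *positionless*.

Our constructions work with any ladder

$$\theta_j=b^{-(j-1)/r},\qquad b\ge2\text{ an integer},\quad X^r-b\text{ irreducible over }\mathbb Q. \tag{3}$$

This includes $b=10^4$ with odd $r$, and $b=10$ with any $r$.

**Precision convention.** A model comes with a constant $c>0$. In an *admissible run*, each generated token satisfies

$$\lambda_t(x_{t+1})\ge\max_{x\in\Sigma}\lambda_t(x)-(t+2)^{-c}. \tag{4}$$

Some tokens are marked as accepting or rejecting. The model *decides* a language within a length bound if every admissible run halts within that bound with the correct verdict. It must therefore be correct under every implementation that computes the logits to sufficiently many, $O(\log t)$, bits.

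**Input convention.** In *prompt mode*, the transcript starts with $\mathrm{BOS}\,w\,\#$ and all later tokens are generated. In *sequential mode*, some tokens are marked as requests, and each request is followed by the next symbol of the stream $1^n\#\,w\#\,w\#\cdots$. A model or machine is *one-pass* if it never reads beyond the first $w\#$. Without that restriction, a machine can simulate ordinary two-way access to $w$ using $O(\log n)$ extra bits and a factor $n^{O(1)}$ in time.

**Theorem 1 (Sinusoidal positions, any depth).** *Fix $d\ge1$ and a budget $R$. The languages decided in sequential mode within $2^{O(R)}$ tokens by sinusoidal transformers of key dimension $d$ are exactly*

$$\boxed{\mathrm{TS}_d(R)=\mathrm{TISP}\big(2^{O(R)},\,O(R(R/\log R)^d)\big).} \tag{5}$$

*One layer with rational affine maps and $c=2$ suffices. The equality also holds when both sides are one-pass.*

**Theorem 2 (Rotary positions).** *Fix $r\ge0$ and a budget $R$. In sequential mode within $2^{O(R)}$ tokens, one-layer rotary transformers with $r$ frequencies decide exactly $\mathrm{TS}_r(R)$. Rotary transformers of any depth and key dimension $d$ decide only languages in $\mathrm{TS}_d(R)$. Both statements also hold when both sides are one-pass.*

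Taking $R=\lceil\log(n+4)\rceil$ gives the following.

**Corollary 3 (Polynomial chain of thought).** *In sequential mode with polynomially many tokens, sinusoidal transformers decide exactly $\mathrm{SC}$, and so do rotary transformers. One-layer positionless transformers decide exactly $\mathrm L$.*

For example, key dimension two suffices in Theorem 1 for all deterministic context-free languages (Cook, 1979) and all of BPL (Nisan, 1994) at polynomial length. Neither class is known to lie in L.

**Theorem 4 (Ordinary prompts).** *Consider sinusoidal or rotary transformers in prompt mode, with $2^{O(R)}$ tokens for a budget $R$.*

*(a) A language decided with key dimension $d$ lies in one-pass $\mathrm{TS}_d(R)$.*

*(b) The class equalities of Theorems 1 and 2 hold for symmetric languages, whose membership depends only on the numbers of zeros and ones.*

*(c) If $R(n)\ge n^\beta$ for a constant $\beta>0$, each of the two families decides exactly $\mathrm{TISP}(2^{O(R)},R^{O(1)})$, and one layer suffices. In particular, $2^{n^{O(1)}}$ tokens give exactly $\mathrm{PSPACE}$.*

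**Corollary 5 (Unconditional separations).** *In prompt mode or one-pass sequential mode, a transformer of key dimension $d$ that decides palindromes needs*

$$\exp\Omega\big((n\log^dn)^{1/(d+1)}\big) \tag{6}$$

*tokens. For one-pass sinusoidal models the exponent is tight up to a constant factor. At polynomial length, one-pass sinusoidal models of key dimension $d+1$ are strictly stronger than those of key dimension $d$, whatever their depth.*

## 3 A REWRITABLE FREQUENCY CHANNEL AND THE MATCHING LAWS

Fix a ladder (3). Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with maximum distance $\|\cdot\|$ on $\mathbb T^r$. The *phase* of position $t$ is $t\theta$. We use two kernels:

$$\kappa_{\sin}(\omega,\omega')=e^{\sum_j\cos\omega_j\cos\omega'_j},\qquad \kappa_{\rm rot}(\omega,\omega')=e^{\sum_j\cos(\omega_j-\omega'_j)}. \tag{7}$$

Both take values in $[e^{-r},e^r]$, are at least one on the diagonal, and have first partial derivatives bounded by $e^r$.

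A *drum* with kernel $\kappa$ receives a deposit $v_s\in\{-1,0,1\}$ at each position. Its signal is

$$N_t=\sum_{s\le t}v_s\,\kappa(s\theta,t\theta).$$

A *controller* is a finite automaton with finitely many drums and integer counters $y_i$. At position $t$ it receives a sign for each of its *sensors*

$$y_i-\tfrac12,\qquad \sin t\theta_j,\qquad N_t.$$

The sign is correct if the sensor has magnitude at least $1/(t+2)$, and is otherwise arbitrary. From its state and these signs, the controller chooses its next state, counter increments in $\{-1,0,1\}$, the deposits at position $t+1$, and whether to request input or halt. An input symbol occupies its own position and increments a counter reserved for that symbol. It makes a fixed deposit, which is zero unless we say otherwise.

**Lemma 6 (Controllers are transformers).** *Every controller is implemented, in all admissible runs, by a one-layer transformer with rational affine maps and $c=2$. If all drums use $\kappa_{\sin}$, it can be sinusoidal with $d=r$. If all use $\kappa_{\rm rot}$, it can be rotary or sinusoidal with $d=2r$.*

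Appendix A gives the weights. Counter tests are always correct, so the counters can simulate a Turing machine with $O(R)$ space at a cost of $2^{O(R)}$ positions per step. Each half-tape is stored as an integer, and a head move multiplies or divides by a constant (Fischer et al., 1968). We call this machine the *processor*. It can convert between counters and $O(R)$-bit numbers, and evaluate elementary functions to $O(R)$ bits.

**Lemma 7 (Return times).** *There is a constant $C$ with the following property. For all $\omega,\omega'\in\mathbb T^r$, integers $P\ge1$, and $0<\eta<1$, some integer $1\le m\le(2P/\eta)^C$ satisfies $\|\omega+mP\theta-\omega'\|\le\eta$.*

Appendix B derives this from Baker's theorem.

**Addressing without a clock.** We now let the processor choose phases. The operation $\mathrm{ADD}(\omega,\pm1)$ adds $\pm\kappa(\omega,\cdot)$ to an *ideal signal* $F$, initially zero. The operation $\mathrm{SIGN}(\omega)$ must return the sign of $F(\omega)$ whenever $|F(\omega)|\ge\Delta$. A target $\omega$ may be any phase that the processor can compute to any prescribed accuracy $2^{-O(R)}$.

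**Lemma 8 (Drum operations).** *Let $W$ and $1/\Delta$ be positive integers of size $2^{O(R)}$, known to the processor. A controller can execute any adaptive sequence of at most $W$ operations. Each takes $2^{O(R)}$ positions and $O(R)$ processor space, regardless of when it starts.*

*Proof.* Choose a power of two $\eta=2^{-O(R)}$ with $\eta\le\Delta/(100re^rW)$. Before the first operation, idle for $2/\eta$ positions. From then on, the reported sign of $\sin t\theta_j$ is correct whenever $t\theta_j$ is at distance at least $\eta$ from $\pi\mathbb Z$.

For a target $\omega$, the processor searches for positive integers $P,m$ with

$$\|P\theta-4\eta\mathbf 1\|\le\eta,\qquad \|m\theta-\omega\|\le\eta. \tag{8}$$

By Lemma 7, solutions of size $\eta^{-O(1)}$ exist even at accuracy $\eta/2$. Hence $O(R)$-bit arithmetic finds solutions of (8).

The controller then samples the $r$ sine signs every $P$ positions. It times these samples exactly by moving $P$ units back and forth between two counters. It stops at the first sample time $t^*$ at which all signs are positive and all signs at $t^*-P$ were negative.

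Fix $j$ and put $\phi=t^*\theta_j$. The positive report places $\phi$ in the arc $[-\eta,\pi+\eta]$. Since $P\theta_j\in[3\eta,5\eta]$ modulo $2\pi$, the preceding negative report places $\phi$ in the arc $[\pi+2\eta,2\pi+6\eta]$. These arcs meet only in $[-\eta,6\eta]$. Thus $\|t^*\theta\|\le6\eta$.

Conversely, suppose a sample other than the first has phase in $[\eta,2\eta]^r$. Its predecessor has phase in $[-4\eta,-\eta]^r$, so both reports are forced and the controller stops. By Lemma 7 with step $P$, this happens within $\eta^{-O(1)}$ positions.

The controller now counts down to position $t^*+m$, whose phase is within $7\eta$ of $\omega$. There it makes the deposit or reads the drum sign. It makes no other deposits, and requests no input during an operation. At every read,

$$|N_t-F(\omega)|\le14re^rW\eta\le\Delta/2. \tag{9}$$

If $|F(\omega)|\ge\Delta$, then $N_t$ has the same sign and magnitude at least $\Delta/2\ge1/(t+2)$. The report is therefore correct. □

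**Lemma 9 (Measurement by cancellation).** *Suppose $0\le F(\omega)\le H$ for a known integer $H\ge1$. Suppose also that a fixed group of at most two ADD operations, called a step, raises $F(\omega)$ by $\gamma\ge\Delta$. Then $O(H/\Delta)$ operations find an integer $i$ with $|F(\omega)-i\gamma|\le2\gamma$ and leave the function $F$ unchanged.*

*Proof.* Let $f$ be the initial value of $F(\omega)$. Subtract $H/\Delta+1$ steps, so that SIGN reports negative. Add steps one at a time until it reports positive, and let $i$ be the net number subtracted at that moment. This occurs by $i=-1$. The last two reports imply $f-i\gamma>-\Delta$ and $f-(i+1)\gamma<\Delta$. Finally, undo the remaining $i$ steps. □

**From responses to words.** Put $p=\lceil R/\lfloor\log R\rfloor\rceil$, so that $p\log p=O(R)$. For an address $a\in\{0,\dots,p-1\}^r$, define the phase $\omega_a$ by

$$(\omega_a)_j=\arccos(a_j/p)\ \text{ for }\kappa_{\sin},\qquad (\omega_a)_j=2\pi a_j/p\ \text{ for }\kappa_{\rm rot}.$$

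Let $G_{aa'}=\kappa(\omega_a,\omega_{a'})$.

**Lemma 10 (Conditioned addresses).** *The matrix $G$ is invertible, and $\|G^{-1}\|_{\infty\to\infty}\le K:=(2p)^{2pr}=2^{O(R)}$. Each entry of $G^{-1}$ is computable to any prescribed accuracy $2^{-O(R)}$ in space $O(R)$.*

The proof is in Appendix C.

*Proof of the constructions in Theorems 1 and 2.* Use $\kappa_{\sin}$ with $r=d$ for Theorem 1, and $\kappa_{\rm rot}$ for Theorem 2. Let $M$ run in time $2^{O(R)}$ and space $O(S_r)$. The processor reads the header $1^n\#$ and computes $R$. If $r=0$, it simulates $M$ directly.

Otherwise, divide the work tapes of $M$ into $p^r$ words $X_a$ of $R'=O(R)$ bits, initially zero. Set $B=8\cdot3^rK$. Between accesses we maintain

$$F=B\sum_aX_a\,\kappa(\omega_a,\cdot). \tag{10}$$

Then $F(\omega_a)=B(GX)_a$ lies in $[0,H]$, where $H=3^rp^rB2^{R'}$.

To read $X_a$, apply Lemma 9 at every $\omega_{a'}$ in turn, with $\Delta=1$ and step $\mathrm{ADD}(\omega_{a'},1)$. The step size is $G_{a'a'}\in[1,e^r]$, so each estimate $\widetilde F_{a'}$ has error at most $2e^r$. Consequently

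$$\Big|X_a-\frac1B\sum_{a'}(G^{-1})_{aa'}\widetilde F_{a'}\Big|\le\frac{2e^rK}{B}\le\frac14. \tag{11}$$

The processor accumulates this sum one term at a time, with total arithmetic error below $1/8$, and rounds. To replace $X_a$ by $X'_a$, it reads $X_a$ and deposits the signed amount $B(X'_a-X_a)$ at $\omega_a$, one unit at a time.

The processor holds the state and head positions of $M$. It performs $O(1)$ word accesses per step, replays the header from $n$, and requests further input exactly when $M$ does.

It remains to check that the parameters are not circular. Each access uses $O(p^rH)$ operations. The total number of operations is therefore at most some $W=2^{O(R)}$ that does not depend on $\eta$ or on elapsed time. This $W$ determines $\eta$ in Lemma 8. Then $\eta$ determines the processor's space, which determines the cost of the counter simulation. Elapsed time never enters (9). Every run thus has length $2^{O(R)}$, and Lemma 6 completes the construction. □

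### 3.1 Deterministic simulation

**Lemma 11 (Small-space generation).** *Fix a transformer of key dimension $d$, and let a horizon $\bar T=2^{O(R)}$ be given. A deterministic algorithm that receives the tokens one at a time can compute every $\lambda_t$, for $t\le\bar T$, within $\frac12(\bar T+2)^{-c}$. It uses space $O(S_d)$ and time $2^{O(R)}$. For a one-layer rotary model, space $O(S_r)$ suffices.*

Appendix D proves this by applying the rounded moments of Anonymous (2027) at every layer. Choosing a largest approximate logit satisfies (4). The algorithm therefore follows one admissible run, reads the input only as that run does, and returns its verdict. This completes Theorems 1 and 2, and proves Theorem 4(a).

*Proof of Corollary 5.* Apply Lemma 11 with $\bar T$ equal to the longest run on inputs of length $n$, and $R=\lceil\log\bar T\rceil$. Distinct first halves must lead to distinct configurations, because some second half completes one of them, and not the other, to a palindrome. Hence $S_d=\Omega(n)$, which gives (6). Conversely, a budget $R=\Theta((n\log^dn)^{1/(d+1)})$ lets a one-pass machine store the input, and Theorem 1 applies.

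For the hierarchy, take $R=\lceil\log(n+4)\rceil$ and ask whether the first $\min\{n,Rp^{d+1}\}$ bits form a palindrome. In one pass this takes polynomial time and space $\Theta(S_{d+1})$, whereas $S_d=o(S_{d+1})$. □

## 4 WHY ROTATION ALSO MAKES A PROMPT READABLE

In prompt mode the controller starts with the letter counts in its counters. For a symmetric language it can run $M$ on the sorted word. Together with Lemma 11, this proves Theorem 4(b).

For other languages we must recover the order of the symbols, although the controller did not choose their phases. The next lemma, proved in Appendix B, shows that small integer combinations of the frequencies are dense enough for this.

**Lemma 12 (Dense harmonics).** *For a ladder (3) with $r\ge2$ and any $J\ge1$, every $\xi\in[0,2\pi]$ is within $O(J^{-(r-1)})$ of $\nu\cdot\theta$ for some $\nu\in\mathbb Z^r$ with $|\nu|_\infty\le J$.*

*Proof of Theorem 4(c).* Part (a) gives one inclusion. For the other, let $M$ use time $2^{O(R)}$ and space $O(R^k)$. Choose $r\ge k$ with $r>1+2/\beta$. One drum with kernel $\kappa_{\rm rot}$ holds the work tapes, as in Section 3. It suffices to give the processor access to each input bit.

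Add a second drum with the same kernel, on which the input symbol $1$ deposits one unit. Count these deposits as ADD operations at the exact phases $s\theta$. Write $e^{\cos\phi}=\sum_{l\in\mathbb Z}I_le^{\mathrm il\phi}$. Expanding the exponential shows that

$$I_l\ge 2^{-|l|}/|l|!. \tag{12}$$

With $I_\nu=\prod_jI_{\nu_j}$, the ideal signal of the second drum is

$$F(\omega)=\sum_{\nu\in\mathbb Z^r}I_\nu\,Q(\nu\cdot\theta)\,e^{\mathrm i\nu\cdot\omega},\qquad Q(\xi)=\sum_{s=1}^nw_se^{-\mathrm is\xi}. \tag{13}$$

Choose $J=O(n^{2/(r-1)})$ so that Lemma 12 gives accuracy $1/(20n^2)$. Then $J\log(2J)=O(R)$, and $I_\nu\ge(2J)^{-Jr}$ whenever $|\nu|_\infty\le J$. Put $\Delta=(2J)^{-Jr}/40=2^{-O(R)}$.

To measure $F(\omega)$, let $\omega'$ be $\omega$ with its first coordinate shifted by the angle $\psi\in(0,\pi)$ that solves $e^{r-1+\cos\psi}=e^r-\Delta$. The pair $\mathrm{ADD}(\omega,1)$, $\mathrm{ADD}(\omega',-1)$ is a step of size exactly $\Delta$. Lemma 9, with $H=3^rn$, then returns $F(\omega)$ within $2\Delta$.

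The function $F(\omega)e^{-\mathrm i\nu\cdot\omega}$ has Lipschitz constant $O(nJ)$. A Riemann sum of measured values on a grid of mesh $2^{-O(R)}$ therefore gives its mean within $4\Delta\le I_\nu/10$. By (13), the processor obtains $Q(\nu\cdot\theta)$ within $1/10$.

For each $0\le l<n$, exhaustive search finds $\nu$ with $|\nu|_\infty\le J$ and $|\nu\cdot\theta-2\pi l/n|\le1/(10n^2)$. Since $|Q'|\le n^2$, this yields $Q(2\pi l/n)$ within $1/5$. Rounding in

$$w_s=\frac1n\sum_{l=0}^{n-1}Q(2\pi l/n)\,e^{2\pi\mathrm ils/n}$$

recovers $w_s$.

All sums are accumulated sequentially. One input access thus uses $O(R)$ space and $2^{O(R)}$ drum operations, a number independent of $\eta$. We choose $W$ and then $\eta$ as before. □

## 5 SCOPE AND POSITIONLESS MODELS

**Depth is unlikely to replace rotation.** Lemma 11 also bounds deep positionless models, but those models obey an additional restriction.

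**Proposition 13 (Positionless generation parallelizes).** *Suppose a positionless transformer of any depth decides a language in polynomially many tokens, in either input mode. Then for every $\beta>0$, the language is decidable in parallel time $O(n^\beta)$ with polynomially many processors.*

Appendix E gives the proof. If positionless models decided all of SC, every language in SC would have such algorithms. We know of no such simulation of SC.

**What is not determined.** In prompt mode with $R=n^{o(1)}$, we do not characterize the nonsymmetric languages. For deep rotary models with fixed $r$ and $d$, the sequential class lies between $\mathrm{TS}_r(R)$ and $\mathrm{TS}_d(R)$, and only the union over these parameters is identified. Exact real decoding with arbitrarily small margins falls outside (4).

## 6 RELATED WORK

**Attention memory.** Haris and Onak (2025), Kochetkova et al. (2025), and Chen et al. (2026) bound the space needed to approximate attention on a supplied stream. Polynomial expansions of bounded logits also underlie the algorithm of Alman and Song (2023). The closest result is that of Anonymous (2027), from which we take the rate (1), the rounded-moment summary, and the idea of storing words in repetition counts on a tensor grid conditioned by Lagrange interpolation. Our addition is a channel that is rewritable and is operated entirely by the model.

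**Chain of thought with sharp attention or growing models.** Pérez et al. (2021) and Merrill and Sabharwal (2024) simulate Turing machines with hard attention. Le et al. (2026) prove a length hierarchy in the latter model. Li et al. (2024) and Brösamle and Eckstein (2026) use softmax models whose size grows with the context bound. Yin and Gao (2026) characterize P using continuous thoughts. We keep one model for all lengths and generate discrete tokens.

**Counting constructions.** Jiang et al. (2025) prove Turing completeness for softmax transformers through counter machines. Their model scales logits by the logarithm of the length, and a purpose-built relative positional encoding reads general inputs. Our processor follows their use of transition tokens and counting heads. Counters alone give logarithmic space at polynomial length. The drum supplies the remaining factor $(R/\log R)^d$. Its index mark and timed delay are borrowed from the drum memories of early computers.

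## 7 CONCLUSION

For fixed softmax transformers at logarithmic precision, with sinusoidal positions and sequential input, the optimal cache size equals the usable workspace up to a constant factor. Key dimension sets that workspace, and positional rotation makes it addressable with polynomial overhead. The resulting class at polynomial length is SC. Ordinary prompts give the corresponding time–space class once the length reaches $2^{n^{\Omega(1)}}$.

## AI USAGE STATEMENT

An AI system produced the results and the text. The proofs have not been machine-checked or independently verified.

## REPRODUCIBILITY STATEMENT

There are no experiments. Beyond textbook analysis and algebra, the proofs use Baker's theorem as stated in Appendix B, the counter simulation recalled in Section 3, and standard properties of logarithmic space.

## A PROOF OF THE CONTROLLER LEMMA

The vocabulary consists of $\mathrm{BOS},0,1,\#$ and all pairs $(u,\sigma)$, where $u$ is a state and $\sigma$ assigns a sign to every sensor. A pair determines a transition. Its next state, increments, and deposits are therefore linear functions of its one-hot embedding. We mark it as a request or a verdict when its transition is one.

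**State and counters.** A head with zero keys averages its values. For each state $u'$, use such a head with the following values: $\mathbf 1[u'\text{ is initial}]$ at BOS, $\mathbf 1[u^+=u']-\mathbf 1[u=u']$ at a pair that moves from $u$ to $u^+$, and zero at input symbols. Suppose every generated pair so far has named the then-current state. The sum telescopes, and the head returns $\mathbf 1[u_t=u']/(t+1)$, where $u_t$ is the current state.

For a counter, give BOS the value $-1/2$ and every other token its increment. The head returns $(y_i-\frac12)/(t+1)$.

**Drums.** Take the deposits as values. In a sinusoidal model, the choice $k_t=q_t=(\cos t\theta_j)_j$ gives $\kappa_{\sin}$, and $k_t=q_t=(\cos t\theta_j,\sin t\theta_j)_j$ gives $\kappa_{\rm rot}$. In a rotary model, the constant key and query $(1,0,\dots,1,0)$ give $\kappa_{\rm rot}$. In each case the head returns $N_t/Z_t$ with $0<Z_t\le e^r(t+1)$.

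**Sine sensors.** A sinusoidal model reads $z=\sin t\theta_j$ from its embedding. A rotary model uses one more head for each $j$. In plane $j$, BOS has key $(0,1)$, and every query is $(1,0)$ before rotation. All other keys are zero. The value is one at BOS and zero elsewhere. Subtracting the uniform average of the same values gives

$$\frac{e^z}{e^z+t}-\frac1{t+1}=\frac{t(e^z-1)}{(t+1)(e^z+t)}.$$

For $t\ge1$ this has the sign of $z$ and magnitude at least $|z|/(2e^2(t+1))$. At $t=0$ the sensor is zero.

**Logits.** After rational rescaling, each sensor $z_i$ has an available linear form $\ell_i$ of the same sign, with $|\ell_i|\ge|z_i|/(t+1)$. Set

$$\lambda_t(u,\sigma)=\frac{\mathbf 1[u=u_t]}{t+1}+\sum_i\sigma_i\ell_i,$$

and give the four remaining tokens logit $-1$. The maximum logit is positive, so those four tokens are never generated.

The coordinates of $(u,\sigma)$ can be maximized separately. A wrong state loses $1/(t+1)$. A wrong sign for a sensor of magnitude at least $1/(t+2)$ loses at least $2/((t+1)(t+2))$. Both losses exceed $(t+2)^{-2}$. By induction, every admissible run is a run of the controller. □

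## B ARITHMETIC OF THE FREQUENCY LADDER

### B.1 Proof of Lemma 7

We use the following case of Baker (1975, Theorem 3.1). If $\beta_0,\beta_1$ are algebraic numbers of degree at most $D$ and height at most $H\ge2$, then $\beta_0+\beta_1\,\mathrm i\pi$ is either zero or has modulus greater than $H^{-C(D)}$. Here $\mathrm i\pi$ is a logarithm of $-1$.

By irreducibility, the $\theta_j$ are linearly independent over $\mathbb Q$. For nonzero $\nu\in\mathbb Z^r$, the number $\nu\cdot\theta$ is thus nonzero and algebraic, so it is not in $2\pi\mathbb Z$. Take $\beta_0=\mathrm i\,\nu\cdot\theta$ and $\beta_1=-2l$, where $2\pi l$ is the nearest multiple of $2\pi$. Their degrees are bounded and their heights are polynomial in $|\nu|_\infty$. Hence, for some integer $C_0$,

$$\operatorname{dist}(\nu\cdot\theta,2\pi\mathbb Z)\ge(2|\nu|_\infty)^{-C_0}. \tag{14}$$

Rescale a fixed smooth bump to obtain $f\ge0$ on $\mathbb T^r$, of mean one and supported within distance $\eta$ of $\omega'$. With $k=C_0+r+1$, its Fourier coefficients satisfy $|\widehat f(\nu)|=O((\eta|\nu|_\infty)^{-k})$. Summing geometric series and applying (14) to $P\nu$ gives

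$$\Big|\sum_{m=1}^{M}f(\omega+mP\theta)-M\Big|\le\sum_{\nu\ne0}\frac{\pi|\widehat f(\nu)|}{\operatorname{dist}(P\nu\cdot\theta,2\pi\mathbb Z)}=O(\eta^{-k}P^{C_0}).$$

Once $M$ exceeds the right side, some term $f(\omega+mP\theta)$ is positive. □

### B.2 Proof of Lemma 12

For $i\ge0$, the numbers $\nu\cdot\theta$ with $\nu\in\{0,\dots,2^i\}^r$ lie in $[0,r2^i]$. By pigeonhole there is a nonzero $\nu^{(i)}$ with $|\nu^{(i)}|_\infty\le2^i$ and

$$0<\alpha_i:=\nu^{(i)}\cdot\theta\le r\,2^{-i(r-1)}.$$

The number $b\alpha_i$ is a nonzero algebraic integer in a field of degree $r$, and its images under the $r$ embeddings have modulus $O(2^i)$. Its norm has modulus at least one. Therefore $\alpha_i=\Theta(2^{-i(r-1)})$.

Reduce $\xi$ successively modulo $\alpha_0,\dots,\alpha_m$. Every quotient is $O(1)$. The total subtracted is thus $\nu\cdot\theta$ with $|\nu|_\infty=O(2^m)$, and the remainder is $O(2^{-m(r-1)})$. Choose $2^m$ to be a small constant multiple of $J$. For bounded $J$, take $\nu=0$. □

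## C PROOF OF THE ADDRESS LEMMA

For both kernels, $G=g^{\otimes r}$ with a $p\times p$ matrix $g$. It suffices to prove $\|g^{-1}\|_{\infty\to\infty}\le(2p)^{2p}$ and to compute the entries of $g^{-1}$.

**Sinusoidal kernel.** Here $g_{aa'}=u_a^{a'}$ with $u_a=e^{a/p^2}$. The nodes lie in $[1,e]$ and are at least $p^{-2}$ apart. The entry $(g^{-1})_{a'a}$ is the coefficient of $u^{a'}$ in

$$\prod_{l\ne a}\frac{u-u_l}{u_a-u_l}.$$

Its magnitude is at most $(4p^2)^{p-1}$, which gives the row-sum bound. To compute it, enumerate the subsets of the $p-1$ factors, using $O(p)$ bits, and sum the relevant products.

**Rotary kernel.** Here $g$ is circulant, with eigenvalues

$$\mu_m=\sum_{a=0}^{p-1}e^{\cos(2\pi a/p)}e^{-2\pi\mathrm iam/p}=p\sum_{l\equiv m\ (\mathrm{mod}\ p)}I_l\ge(2p)^{-p}$$

for $0\le m<p$, by (12). Therefore

$$(g^{-1})_{aa'}=\frac1p\sum_{m=0}^{p-1}\mu_m^{-1}e^{2\pi\mathrm im(a-a')/p}$$

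has magnitude at most $(2p)^p$, which again gives the row-sum bound. Each $\mu_m$ is recomputed from its finite sum when needed.

In both calculations, the number of operations, the intermediate magnitudes, and the reciprocals of all divisors are $2^{O(R)}$. Fixed-point arithmetic with $O(R)$ guard bits and a constant number of registers therefore reaches the prescribed accuracy. □

## D PROOF OF THE SIMULATION LEMMA

The embeddings are bounded, each head returns an average of values, and tame maps preserve boundedness. By induction over layers, all hidden vectors, keys, queries, and values lie in fixed bounded sets. Enlarge these sets by one, and let $\Lambda$ bound the resulting scores $|k\cdot q|$.

Fix $\varepsilon=2^{-C'R}$, with $C'$ chosen below. By Stirling's formula, some $J=O(R/\log R)$ satisfies

$$e^{\Lambda}\Lambda^{J+1}/(J+1)!\le\varepsilon.$$

The algorithm processes each new token layer by layer and forms $O(R)$-bit approximations $\tilde k_t,\tilde q_t,\tilde v_t$. It keeps the position $t$, from which it computes the phases. For each head it stores

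$$\sum_{s\le t}\tilde k_s^\alpha\qquad\text{and}\qquad\sum_{s\le t}\tilde v_s\tilde k_s^\alpha\qquad(\alpha\in\mathbb N^d,\ |\alpha|\le J).$$

Pairing these sums with $\tilde q_t^\alpha/\alpha!$ gives the denominator and numerator of (2), for the approximate vectors, with truncation error $O((t+1)\varepsilon)$. All magnitudes and operation counts are $2^{O(R)}$, so $O(R)$-bit registers keep the total rounding error below $\varepsilon$. The denominator is at least $(t+1)e^{-\Lambda}$. The ratio therefore has error $O(\varepsilon)$.

Let $e_\ell$ be the largest error in a layer-$\ell$ vector over all positions. At layer $\ell$, scores and values have error $O(e_{\ell-1}+\varepsilon)$. Changing every score by at most $\delta$ multiplies each softmax weight by a factor in $[e^{-2\delta},e^{2\delta}]$. Hence

$$e_\ell=O(e_{\ell-1}+\varepsilon),\qquad e_0\le\varepsilon,$$

with constants independent of $t$. Errors do not feed back through generation, because both computations use the same tokens. The final error is $O(\varepsilon)$, and a large enough $C'$ gives the required accuracy and keeps all approximations in the enlarged sets. The space is $O(RJ^d)=O(S_d)$, and the time is $2^{O(R)}$.

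In a one-layer rotary model, the unrotated keys, queries, and values depend only on the token. The score has the form

$$k_s\cdot q_t=\zeta_0+\sum_{j\le r}\big(\zeta_je^{\mathrm is\theta_j}+\bar\zeta_je^{-\mathrm is\theta_j}\big),$$

with bounded coefficients determined by $x_s$, $x_t$, and $t$. Its exponential is $e^{\zeta_0}$ times a product of $2r$ exponentials. Truncating each at a degree $J=O(R/\log R)$ costs $O(\varepsilon)$ and leaves a trigonometric polynomial in $s\theta$ with frequencies $|\nu|_\infty\le J$. It therefore suffices to store

$$\sum_{s\le t:\ x_s=x}e^{\mathrm is\,\nu\cdot\theta}\qquad(x\in\Sigma,\ |\nu|_\infty\le J),$$

and to expand the product one term at a time at each query. This uses $O(RJ^r)=O(S_r)$ bits. For $r=0$ the stored sums are the token counts. □

## E PROOF OF THE POSITIONLESS BOUND

We may assume that $\beta$ is rational. Let $\bar T=n^{O(1)}$ bound the run length, and put $\rho=n^{-\beta/2}$. Divide the positions into consecutive blocks $(t,t']$ with $t'-t=\max\{1,\lfloor\rho t\rfloor\}$. There are $O(\rho^{-1}\log n)$ blocks.

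Fix a block. For $x\in\Sigma$, call the hidden vectors that would arise at position $t+1$ if $x_{t+1}=x$ the *reference vectors* of $x$. We claim that at every layer, the vector at any position $s$ of the block is within $O(\rho)$ of the reference vector of $x_s$.

For a block of length one the vectors are equal. For a longer block, use induction over layers. The embeddings agree, because the model is positionless. In the inductive step, the two queries differ by $O(\rho)$, the keys and values up to position $t$ are shared, and the remaining terms carry an $O(\rho)$ fraction of the attention weight. This proves the claim.

Let $\varepsilon=n^{-O(1)}$ be the accuracy required in Appendix D. Some *constant* $J$ satisfies $\rho^J\le\varepsilon$. For each head, we treat the earlier positions and the block separately.

- The numerator and denominator sums over $s\le t$, divided by $t+1$, have bounded derivatives in $q$ of each fixed order. Their degree-$J$ Taylor polynomials at the $|\Sigma|$ reference queries approximate them within $O(\varepsilon)$ at every query of the block.
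- Inside the block, write $e^{k\cdot q}=e^{\bar k\cdot q}e^{(k-\bar k)\cdot q}$, where $\bar k$ is the token's reference key. It suffices to keep, for each token type, the plain and value-weighted moments of $k-\bar k$ up to degree $J$.

These are $O(1)$ numbers of $O(\log n)$ bits. The reference vectors and Taylor coefficients are computable from $x_0,\dots,x_t$ in logarithmic space, because each layer is and the depth is constant. The error analysis of Appendix D applies unchanged.

The next block of one admissible run is therefore a logspace function of the input and the earlier tokens. Logspace functions are computable in parallel time $O(\log^2n)$ with polynomially many processors. Processing the blocks in order takes time $O(n^{\beta/2}\log^3n)=O(n^\beta)$. □
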